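# Flat Razor: The Price of Sparse Activations Is Additive

Claude

*Autonomous unpublished manuscript*

## Abstract

The activations kept for the backward pass dominate the memory of fine-tuning. Back Razor showed experimentally that most of them can be discarded if the forward pass stays dense. Existing guarantees do not explain this: keeping a fraction $q$ either leaves an error floor or, in the worst case, multiplies the $\epsilon^{-4}$ complexity of SGD by $1/q$. We determine the true price for the inputs of linear layers. Consider fine-tuning a locally smooth network, such as a transformer, within distance $R$ of its pre-trained weights. Once the budget per token exceeds an effective rank, the minimax number of samples needed to reach $\epsilon$-stationarity with $q\le1$ bits per activation is

$$\Theta\!\left(\frac{\beta\Delta\sigma^2}{\epsilon^4}+\frac{\Delta\sigma^2}{qR\,\epsilon^3}\right),$$

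where $\beta,\Delta,\sigma$ are the smoothness, initial suboptimality and noise level. The first term is the complexity of dense SGD, so sparsity is free down to $q\asymp\epsilon/(\beta R)$ and no further. The upper bound is attained by **Flat Razor**, a randomized pruning rule that needs neither recomputation nor error feedback. The lower bound covers all encoders and black-box optimizers. For an activation that carries the backward signal, such as an attention key, we show that the factor $1/q$ must multiply the leading term.

## 1 Introduction

A linear layer uses its input twice: in the forward pass to compute its output, and in the backward pass to compute its weight gradient. Storing the input between these uses is a main obstacle to fine-tuning on small devices [2]. Jiang et al. [1] proposed Back Razor, which runs the forward pass exactly and stores a pruned copy. They report accuracy close to full fine-tuning at 90–97% sparsity, and nearly unchanged training curves at 90%.

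This raises a basic question: *how sparse can the stored activations be before training must slow down?*

The theorem in [1] requires the pruning ratio to be smaller than the inverse of a squared condition number, and it retains a non-vanishing error term. It also leaves transformers open, because self-attention is not globally Lipschitz [9]. Other analyses use unbiased compressors and add their variance to that of SGD [4–8]. This removes the floor, but at density $q$ the added variance is of order $1/q$ in the worst case. Such bounds predict about thirty times more steps at 97% sparsity.

We show that total variance is the wrong quantity. The loss depends on a weight matrix only through its products with the activations. If compression noise is spread evenly over the input directions, almost none of it affects the loss, and this can be shown one layer at a time at any depth. The remaining noise inflates the weights. Controlling that inflation costs a lower-order term, and we prove that this term cannot be avoided.

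The contributions are as follows.

- **An additive rate.** Flat Razor matches the leading term of dense SGD, and $1/q$ appears only at order $\epsilon^{-3}$ (Theorem 1). Smoothness is needed only on a bounded set, so the result covers the linear layers of transformers.
- **A matching lower bound.** No encoding of the activations does better, even with adaptive encoders that code a whole batch jointly (Theorem 2). This identifies the critical sparsity.
- **A separation.** Compressing a single attention key can cost the full factor $1/q$ (Theorem 3). The restriction to inputs of linear layers is therefore necessary in general.

## 2 Related Works

### 2.1 Activation Pruning and Compression

SWAT [3] and Back Razor [1] prune stored activations by magnitude. Randomized automatic differentiation [4] samples them without bias, and ActNN [5] and GACT [6] quantize them. The closest recent results are PRAC [7], which designs a minimum-variance unbiased subspace compressor, and the theory of Wei et al. [8]. The latter shows that unbiased compression at linear operators keeps the gradient unbiased and sends no error upstream. In both, the compression variance multiplies the leading term of the rate. Wei et al. also distinguish linear from nonlinear operators through the bias of a plug-in estimator. Our separation holds for all estimators.

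### 2.2 Optimization with Compressed Information

Error feedback makes the cost of *gradient* compression additive [10]. It needs the discarded part of the gradient, which is never computed when activations are discarded. For convex problems, a bit budget on the gradient has a multiplicative cost [11].

The idea that evenly spread noise is charged to a trace of the curvature is known. It underlies CORE [12], which obtains dimension-free communication for linear models, and related analyses [13, 14]. Those analyses rely on the spectrum of the full Hessian or of a matrix dominating it. We use a trace bound only on the input side of each layer, where it follows from the architecture, and we account for the growth of the weights.

Our lower bound uses a chain of hidden directions in the spirit of [15, 16]. The dense $\epsilon^{-4}$ bound is due to Arjevani et al. [16], and we recover a constrained version of it. The information argument combines Fisher information under bit constraints [17] with a log-Sobolev inequality, as in [18].

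## 3 Method

### 3.1 What has to be stored

Let $\theta=(W_1,\dots,W_L,b)$ be the displacement of the trainable parameters from their pre-trained values. Layer $\ell$ applies the matrix $W_\ell^0+W_\ell$ to tokens $z_{\ell i}\in\mathbb R^{d_\ell}$, where $d_\ell\ge2$. For a convolution, the tokens are patches. Each matrix is used in one layer, so its tokens do not depend on it. The vector $b$ collects parameters whose gradients are computed exactly, such as biases. The rest of the network is arbitrary. Norms are Euclidean or Frobenius, except that Hessians carry the operator norm.

A sample $\zeta$, which may be a minibatch, has loss $f(\theta;\zeta)$ and gradient $g$. The objective is $F=\mathbb Ef$. If $\delta_{\ell i}$ is the backward signal at the output of token $i$, then

$$g_\ell=\sum_i\delta_{\ell i}z_{\ell i}^\top .\tag{1}$$

We compress the tokens in (1). Whatever is needed to compute the signals $\delta_{\ell i}$ is kept. This is the division used for convolutional networks in [1] and for transformers in [8].

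We fine-tune in the ball $\mathcal B=\{\|\theta\|\le R\}$ and measure stationarity by the normalized Frank–Wolfe gap [19],

$$\mathcal G(\theta)=\frac1R\max_{\theta'\in\mathcal B}\langle\nabla F(\theta),\theta-\theta'\rangle .$$

It vanishes exactly at the first-order stationary points in $\mathcal B$, and $\mathcal G(\theta)\ge(1-\|\theta\|/R)\|\nabla F(\theta)\|$.

### 3.2 Flat self-sparsification

Pruning by magnitude alone cannot give a general guarantee. Take $f=\langle w,z\rangle$ with $z=(\pm2,\dots,\pm2,1)$ and uniform signs. Any top-$k$ rule with $k<d$ deletes the only coordinate with a nonzero mean gradient. We use the following class instead.

**Definition.** A random map $z\mapsto\tilde z$ on $\mathbb R^d$ is *flat with budget* $k\in\{1,\dots,d\}$ if

$$\mathbb E\tilde z=z,\qquad \operatorname{Cov}(\tilde z)\preceq\frac{4\|z\|^2}{k}I,\qquad \|\tilde z\|^2\le\frac{5d}{k}\|z\|^2 .\tag{2}$$

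Here are two examples, adapted from squared-magnitude sampling [20] and rotated sign quantization [21]. Both map $0$ to $0$.

**Sparse rule.** Let $\pi_j=\min\{1,\frac k4(z_j^2/\|z\|^2+1/d)\}$. Scan the coordinates into groups, opening a new group whenever the current total of the $\pi_j$ would exceed 1. Independently in each group, keep at most one coordinate, choosing $j$ with probability $\pi_j$, and set $\tilde z_j=z_j/\pi_j$. All other coordinates become zero. Large entries are thus kept exactly, as in Back Razor.

**Sign rule.** Generate uniformly random orthonormal vectors $o_1,\dots,o_k$ from shared randomness. Store $\|z\|$ and the $k$ signs of $\langle o_i,z\rangle$. With $m=\mathbb E|o_{1,1}|$, decode $\tilde z=\frac{\|z\|}{km}\sum_i\operatorname{sign}\langle o_i,z\rangle\,o_i$.

**Lemma 1.** *Both rules are flat with budget $k$, and the sparse rule stores at most $k$ entries.*

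Layer $\ell$ uses budget $k_\ell$. We write $k=\min_\ell k_\ell$ and $q=\min_\ell k_\ell/d_\ell$.

---

**Algorithm 1** Flat Razor

Start from $\theta_0=0$. For $t=0,\dots,T-1$:

1. Run the exact forward pass on a fresh sample. Store an independent flat compression $\tilde z_{\ell i}$ of each token.
2. Run the backward pass. Form $\hat g$ by using $\tilde z_{\ell i}$ in (1).
3. If $\eta\|\hat g\|>R/100$, set $\theta_{t+1}=\theta_t$. Otherwise set
$$\theta_{t+1}=\Big(1-\frac{\eta\epsilon}{R}\Big)\theta_t-\eta\Big(1-\frac{\|\theta_t\|^2}{R^2}\Big)\hat g .$$

Return a uniformly random element $\bar\theta$ of $\theta_0,\dots,\theta_{T-1}$.

---

The update is SGD with weak decay toward the pre-trained weights. Its learning rate falls near the boundary, as in affine-scaling barrier methods.

### 3.3 Theoretical Results

Let $S=\sum_{\ell,i}\|\delta_{\ell i}\|^2\|z_{\ell i}\|^2$. All assumptions concern $\mathcal B$ only.

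**Assumption 1.** *$\nabla F$ is $\beta$-Lipschitz on $\mathcal B$, and $F(0)-\min_{\mathcal B}F\le\Delta$.*

**Assumption 2.** *For each $\theta\in\mathcal B$ and each $\ell$ there is a $d_\ell\times d_\ell$ matrix $A\succeq0$ with $\operatorname{tr}A\le\kappa$ such that*

$$F(\theta+U)\le F(\theta)+\langle\nabla F(\theta),U\rangle+\tfrac12\operatorname{tr}(UAU^\top)$$

*for every change $U$ of $W_\ell$ alone with $\theta+U\in\mathcal B$.*

**Assumption 3.** *On $\mathcal B$ we have $\mathbb Eg=\nabla F$, $\mathbb E\|g-\nabla F\|^4\le\sigma^4$ and $\mathbb ES^2\le\sigma^4$.*

Assumption 2 follows from ordinary smoothness in the outputs of the layer.

**Lemma 2.** *Fix $\theta\in\mathcal B$ and $\ell$. Suppose the loss of each sample, as a function of all outputs of layer $\ell$, has a $\mu(\zeta)$-Lipschitz gradient on the outputs reachable by varying $W_\ell$ within $\mathcal B$. Then the inequality in Assumption 2 holds with*

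$$A=\mathbb E\Big[\mu\sum_iz_{\ell i}z_{\ell i}^\top\Big],\qquad \operatorname{tr}A=\mathbb E\Big[\mu\sum_i\|z_{\ell i}\|^2\Big].$$

This trace contains no factor of the width. It is the same number obtained when the smoothness in $W_\ell$ is bounded by the chain rule and the norms of the activations. The sharper smoothness bound is the top eigenvalue of $A$, so $\kappa/\beta$ plays the role of an effective rank.

**Lemma 3.** *Condition on the sample. Let $\xi=\hat g-g$, with layer blocks $\xi_\ell$, and let $S_\ell$ be the part of $S$ from layer $\ell$. The $\xi_\ell$ are independent with mean zero. For all $A\succeq0$ and $\|V\|\le1$,*

$$\mathbb E\operatorname{tr}(\xi_\ell A\xi_\ell^\top)\le\frac{4S_\ell\operatorname{tr}A}{k_\ell},\quad \mathbb E\langle\xi,V\rangle^2\le4S,\quad \mathbb E\|\xi\|^2\le\frac{4S}q,\quad \mathbb E\|\xi\|^4\le\frac{363S^2}{q^2}.\tag{3}$$

*If Assumption 2 holds on the whole space, then*

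$$\mathbb EF(\theta-\eta\hat g)\le F(\theta-\eta g)+2\eta^2\kappa S/k .\tag{4}$$

Inequality (4) compares a sparse step with the dense step on the same data, and $q$ does not appear in it. Deep networks, however, are smooth only while their weights stay bounded, and the noise added to the weights has variance of order $1/q$. The main theorem accounts for this.

**Theorem 1** (Convergence). *Let Assumptions 1–3 hold, with $\epsilon\le\sigma$ and $\epsilon R\le\Delta\le\beta R^2$. Put*

$$\Gamma=\beta+\frac\kappa k+\frac{\epsilon}{qR},\qquad \eta=\frac{c\,\epsilon^2}{\sigma^2\Gamma},$$

*where $c>0$ is a sufficiently small absolute constant. Algorithm 1 stays in $\mathcal B$ and attains $\mathbb E\mathcal G(\bar\theta)\le\epsilon$ with*

$$T=\Big\lceil\frac{4\Delta}{\eta\epsilon^2}\Big\rceil=O\!\left(\frac{(\beta+\kappa/k)\Delta\sigma^2}{\epsilon^4}+\frac{\Delta\sigma^2}{qR\,\epsilon^3}\right).$$

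The condition $\Delta\le\beta R^2$ can always be met by enlarging $\beta$. The hidden constant does not depend on depth, width or sequence length.

We next show that the rate is optimal. A ***$q$-bit algorithm*** works in rounds:

1. It chooses a point of $\mathcal B$, a batch size and an encoder, using its past observations and a random seed.
2. The encoder sees all tokens entering a layer for a fresh batch and writes at most $q$ bits per entry in total.
3. The algorithm receives these bits. For every sample it also receives the exact loss, layer outputs, token norms, signals $\delta_{\ell i}$ and gradient in $b$.

It has unlimited computation and remembers all its observations. As usual in oracle complexity, it has no other access to the network. Its output lies in $\mathcal B$.

**Theorem 2** (Optimality). *There is an absolute $c>0$ such that the following holds for all positive $\beta,\Delta,\sigma,R$ with $\Delta\le\beta R^2$ and all sufficiently small $\epsilon$. Let $2\le d\le c\sigma^2/\epsilon^2$ and $1/d\le q\le1$. Suppose a $q$-bit algorithm attains $\mathbb E\mathcal G\le\epsilon$ on every network whose matrices have input width $d$ and which satisfies Assumptions 1–3 with $\kappa=0$. Then it needs at least*

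$$c\,\frac{\Delta\sigma^2}{\epsilon^4}\Big(\beta+\frac{\epsilon}{qR}\Big)$$

*samples.*

**Remark.** Algorithm 1 with the sign rule and $k=\lfloor qd\rfloor$ is a $q$-bit algorithm. Theorems 1 and 2 therefore match up to an absolute constant whenever $k\ge\kappa/\beta$. The dense complexity is attainable exactly when $q\gtrsim\epsilon/(\beta R)$, so a more accurate solution permits *sparser* activations. The sparse rule is optimal up to the cost of storing its indices and values.

We lastly turn to transformers. With bounded data and a smooth loss, they satisfy Assumptions 1–3 on $\mathcal B$ (Appendix A.1). Theorem 1 then applies to the stored inputs of all their projections and MLP layers. It does not extend to tensors that carry the backward signal.

Consider networks in which only $b$ is trained and which contain one attention logit $\langle\text{query},\text{key}\rangle$, with a key in $\mathbb R^d$. The encoder stores the keys at $q$ bits per entry. The algorithm receives these bits, the exact loss, the logit and its backward signal, the query and its Jacobian, and the gradient computed with the logit held fixed.

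**Theorem 3** (Separation). *Take parameters as in Theorem 2, with $d\ge\beta R/\epsilon$. Attaining $\mathbb E\mathcal G\le\epsilon$ on all such networks satisfying Assumptions 1–3 requires at least $c\beta\Delta\sigma^2/(q\epsilon^4)$ samples.*

## 4 Conclusion

Sparsifying the stored inputs of linear layers adds a term of order $1/(q\epsilon^3)$ to the complexity of nonconvex fine-tuning, and this term is optimal. Compressing an activation that propagates the backward signal can instead multiply the whole complexity by $1/q$.

These are minimax statements: on a particular easy instance, dense training may still be faster. They concern randomized pruning, since plain magnitude pruning can fail, and we report no experiments. Adaptive optimizers and weights shared across depth are not covered.

# Appendix

## A Theory

Throughout, $C$ denotes an absolute constant that may change from line to line.

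### A.1 Assumptions

**Proof of Lemma 2.** Changing $W_\ell$ by $U$ leaves its tokens fixed and changes output $i$ by $Uz_{\ell i}$. The first-order Taylor remainder of the sample loss is therefore at most

$$\frac\mu2\sum_i\|Uz_{\ell i}\|^2=\frac12\operatorname{tr}\Big(U\Big[\mu\sum_iz_{\ell i}z_{\ell i}^\top\Big]U^\top\Big).$$

Take expectations. ∎

Softmax, GELU and layer normalization with its usual positive offset are smooth. For a network built from them, with a smooth loss and data in a compact set, all activations and all first and second derivatives are bounded on $\mathcal B$. This gives Assumptions 1–3. For ReLU networks, Assumptions 1 and 2 are hypotheses on the population loss, as smoothness is in [1].

Averaging $B$ independent examples replaces $\sigma^4$ by at most $3\sigma^4/B^2$ in Assumption 3. Theorem 1 thus gives the usual linear speedup in the batch size up to $B\asymp\sigma^2/\epsilon^2$.

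### A.2 Proofs of Lemmas 1 and 3

**Proof of Lemma 1.** *Sparse rule.* We have $\sum_j\pi_j\le k/2$, and any two consecutive groups have total mass above 1. Hence there are at most $k$ groups. Unbiasedness is immediate.

A coordinate with $\pi_j=1$ is alone in its group and has zero variance. Any other group has covariance at most $\operatorname{diag}(z_j^2/\pi_j)\preceq(4\|z\|^2/k)I$, and the groups are independent.

If $\pi_j<1$, the AM–GM inequality gives $|z_j|/\pi_j\le2\sqrt d\,\|z\|/k$. Therefore $\|\tilde z\|^2\le(1+4d/k)\|z\|^2$.

*Sign rule.* By symmetry, $\mathbb E[\operatorname{sign}\langle o_i,z\rangle\,o_i]=mz/\|z\|$, which gives unbiasedness. Writing a Gaussian vector in polar form gives $m\ge\sqrt{2/(\pi d)}$. Hence

$$\|\tilde z\|^2=\frac{\|z\|^2}{km^2}\le\frac{2d}{k}\|z\|^2 .$$

The covariance is invariant under orthogonal maps fixing $z$. On $z^\perp$ it is therefore a multiple of the identity, at most $\|\tilde z\|^2/(d-1)\le4\|z\|^2/k$.

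The component along $z$ is $\frac{\|z\|}{km}\sum_{i\le k}|v_i|$ with $v$ uniform on the unit sphere. Its squared Lipschitz constant is at most $\|z\|^2/(km^2)$. The spherical Poincaré inequality, $\operatorname{Var}\le\mathrm{Lip}^2/(d-1)$, gives the same bound. ∎

**Proof of Lemma 3.** The block $\xi_\ell=\sum_i\delta_{\ell i}(\tilde z_{\ell i}-z_{\ell i})^\top$ is a sum of independent centered terms. Thus

$$\mathbb E\operatorname{tr}(\xi_\ell A\xi_\ell^\top)=\sum_i\|\delta_{\ell i}\|^2\operatorname{tr}\big(A\operatorname{Cov}\tilde z_{\ell i}\big),\qquad \mathbb E\langle\xi,V\rangle^2=\sum_{\ell,i}\operatorname{Var}\langle\tilde z_{\ell i},V_\ell^\top\delta_{\ell i}\rangle .$$

With (2), these give the first two bounds. Taking $A=I$ gives the third.

Independent centered vectors with norms at most $m_i$ have a sum whose fourth moment is at most $3(\sum m_i^2)^2$. Here $\|\tilde z-z\|^2\le11\|z\|^2/q$, which gives the fourth bound.

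For (4), start at $\theta-\eta g$ and add $-\eta\xi_1,\dots,-\eta\xi_L$ in turn. The point reached before step $\ell$ is independent of $\xi_\ell$. By Assumption 2 at that point, step $\ell$ raises the expected loss by at most $2\eta^2\kappa S_\ell/k$. ∎

### A.3 Proof of Theorem 1

Rescaling $\theta$ by $R$ replaces $(\beta,\kappa,\sigma,\epsilon,\eta)$ by $(\beta R^2,\kappa R^2,\sigma R,\epsilon R,\eta/R^2)$, so assume $R=1$. Replace $\beta$ by $\beta+\kappa/k$, so that $\kappa/k\le\beta$. Since $\epsilon\le\min(\sigma,\beta)$, the choice of $\eta$ gives

$$\eta\epsilon\le\eta\beta\le c,\qquad \eta\beta\sigma^2\le c\epsilon^2,\qquad \eta\sigma^2/q\le c\epsilon .\tag{5}$$

A unit step from $0$ against the gradient shows that $\|\nabla F(0)\|\le\Delta+\beta/2$. Hence $\|\nabla F\|\le3\beta$ on $\mathcal B$.

Put $a=1/100$ and take $c\le a/6$. At an interior point $\theta$, define

$$s=1-\|\theta\|^2,\qquad \lambda=\epsilon/s,\qquad \Phi=F-\tfrac\epsilon2\log s,\qquad v=\nabla\Phi=\nabla F+\lambda\theta .$$

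The proposed step is $D=-\eta s(\hat g+\lambda\theta)$. It is accepted on the event $\mathcal A=\{\eta\|\hat g\|\le a\}$.

**Step 1: every iterate has $s>0$ and $\eta\lambda\le4a$.** This holds at $\theta_0$. Suppose it holds at $\theta$ and the step is accepted. Then $\|D\|\le5as$, and the new value of $s$ is $s(1-r)$, where

$$r=\frac{2\langle\theta,D\rangle+\|D\|^2}{s},\qquad |r|\le15a\le\frac12 .$$

If $\eta\lambda\le2a$, the claim follows because $\lambda$ at most doubles. Otherwise $s\le c/(2a)\le1/4$, so

$$2\langle\theta,D\rangle\le2s\big(a-\tfrac34\cdot2a\big)=-as .$$

Since $\|D\|^2\le25a^2s^2<as$, we get $r<0$, and $\lambda$ decreases.

**Step 2: the gap is controlled by $s\|v\|^2$.** For $\|\theta'\|\le1$ we have $2\langle\theta,\theta-\theta'\rangle\ge\|\theta-\theta'\|^2-s$. Thus

$$\langle\nabla F,\theta-\theta'\rangle\le\langle v,\theta-\theta'\rangle-\frac\lambda2\|\theta-\theta'\|^2+\frac{\lambda s}2\le\frac{\|v\|^2}{2\lambda}+\frac\epsilon2 ,$$

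that is,

$$\mathcal G(\theta)\le\frac\epsilon2+\frac{s\|v\|^2}{2\epsilon}.\tag{6}$$

**Step 3: expansion of the potential.** Let $\mathcal R(D)=F(\theta+D)-F(\theta)-\langle\nabla F(\theta),D\rangle$. On $\mathcal A$, use $-\log(1-r)\le r+r^2$ and $\|D\|^2\le s/2$ to obtain

$$\Phi(\theta+D)-\Phi(\theta)\le\langle v,D\rangle+\mathcal R(D)+\lambda\|D\|^2+\frac{4\epsilon}{s^2}\langle\theta,D\rangle^2 .\tag{7}$$

By (3), the centered noise $\hat g-\nabla F$ has second moment at most $5\sigma^2/q$. Its inner product with $\theta$ has second moment at most $5\sigma^2$. The last two terms of (7) are nonnegative, so we may drop the indicator of $\mathcal A$. Their expectation is at most

$$5\epsilon\eta^2\|v\|^2+\frac{25\epsilon\eta^2\sigma^2}{q}\le\frac15\eta s\|v\|^2+25c\,\eta\epsilon^2,\tag{8}$$

where we used $\eta\epsilon\le4as$ and (5).

**Step 4: large noise is negligible.** For $0\le\ell\le L$, put $\xi_{\le\ell}=\xi_1+\dots+\xi_\ell$ and

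$$D_\ell=-\eta s(g+\xi_{\le\ell}+\lambda\theta),\qquad \rho_\ell=\|g-\nabla F\|+\|\xi_{\le\ell}\|,\qquad I_\ell=\mathbf 1\{\eta\rho_\ell\le a/2\}.$$

The $\xi_\ell$ occupy different blocks, so $I_0\ge I_1\ge\dots\ge I_L$. Also $\eta\|v\|\le3c+4a\le4.5a$. Consequently:

- If $I_\ell=1$, then $\|D_\ell\|\le5as\le1-\|\theta\|$, so $\theta+D_\ell\in\mathcal B$.
- If $I_L=1$, then $\eta\|\hat g\|\le3c+a/2\le a$, so the step is accepted.
- If $I_L=0$, then $\|v\|\le9\rho_L$ and $\|D_\ell\|\le10\eta\rho_L$ for every $\ell$.

By (3), Assumption 3 and (5),

$$Q:=\mathbb E\big[\eta\rho_L^2(1-I_L)\big]\le\frac{4\eta^3}{a^2}\,\mathbb E\rho_L^4\le\frac{C\eta^3\sigma^4}{q^2}\le Cc^2\eta\epsilon^2 .$$

Since $\mathbb ED=-\eta sv$,

$$\mathbb E\big[\langle v,D\rangle\mathbf 1_{\mathcal A}\big]\le-\eta s\|v\|^2+90Q .\tag{9}$$

**Step 5: the remainder, one layer at a time.** Let $U_\ell=D_\ell-D_{\ell-1}=-\eta s\xi_\ell$. When $I_{\ell-1}=1$, let $A_\ell$ be the matrix of Assumption 2 at $\theta+D_{\ell-1}$, and put

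$$Y_\ell=\langle\nabla\mathcal R(D_{\ell-1}),U_\ell\rangle+\tfrac12\operatorname{tr}(U_\ell A_\ell U_\ell^\top).$$

Products with a zero indicator are read as zero. We claim that

$$I_\ell\mathcal R(D_\ell)-I_{\ell-1}\mathcal R(D_{\ell-1})\le I_{\ell-1}Y_\ell+60\beta\eta^2\rho_L^2\,(I_{\ell-1}-I_\ell).\tag{10}$$

If both indicators are 1, this is Assumption 2. If both are 0, it is trivial. In the remaining case $I_L=0$, and (10) follows from $|\mathcal R(D)|\le\frac\beta2\|D\|^2$, $\|\nabla\mathcal R(D)\|\le\beta\|D\|$ and $\|U_\ell\|\le\eta\rho_L$.

Given the sample, $I_{\ell-1}$, $D_{\ell-1}$ and $A_\ell$ are independent of $\xi_\ell$. So (3) gives

$$\sum_\ell\mathbb E[I_{\ell-1}Y_\ell]\le2\eta^2(\kappa/k)\,\mathbb ES\le2\beta\eta^2\sigma^2 .$$

Moreover $\mathbb E[I_0\mathcal R(D_0)]\le\frac\beta2\eta^2s^2(\|v\|^2+\sigma^2)$. On $\mathcal A\cap\{I_L=0\}$ we have $\mathcal R(D)\le50\beta\eta^2\rho_L^2$. Summing (10) and using (5),

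$$\mathbb E\big[\mathcal R(D)\mathbf 1_{\mathcal A}\big]\le\tfrac c2\,\eta s\|v\|^2+\tfrac52c\,\eta\epsilon^2+110c\,Q .\tag{11}$$

**Step 6: summation.** For small enough $c$, (7), (8), (9) and (11) give

$$\mathbb E[\Phi(\theta_{t+1})\mid\theta_t]\le\Phi(\theta_t)-\tfrac12\eta s_t\|v_t\|^2+\tfrac14\eta\epsilon^2 .$$

Since $\Phi(0)=F(0)$ and $\Phi\ge\min_{\mathcal B}F$,

$$\frac1T\sum_{t<T}\mathbb E\big[s_t\|v_t\|^2\big]\le\frac{2\Delta}{\eta T}+\frac{\epsilon^2}2\le\epsilon^2 .$$

Inequality (6) completes the proof. ∎

### A.4 Proofs of Theorems 2 and 3

Again take $R=1$. Until the last paragraph, assume $\beta/\epsilon\le d\le c\sigma^2/\epsilon^2$. We construct networks with $M$ secret vectors. Every approximately stationary point reveals all the secrets, while each sample is informative about only one.

#### The networks

Draw $u_1,\dots,u_M$ independently from $N(0,I_d/d)$. Call the secrets *good* if all their norms lie in $[0.99,1.01]$.

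A sample consists of a vector $x$ uniform on the sphere of radius $\sqrt d$ and labels

$$y_j=\langle u_j,x\rangle+\tau n_j,$$

where the $n_j$ are independent standard Gaussians and $\tau\ge1$. Thus $\mathbb E[y_jx]=u_j$.

Fix three smooth nondecreasing functions:

- $\chi$ equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$.
- $h$ equals 0 on $[0,0.05]$, has $h'\ge1$ on $[0.1,0.3]$, and is constant on $[0.4,\infty)$.
- $h_0$ equals 0 on $[0,1.5]$ and has $h_0'=1$ on $[2,\infty)$.

For $p=(p_1,\dots,p_M)\in(\mathbb R^d)^M$, put $r_j=\|p_j-u_j\|$ and $\gamma_j=\chi(10r_j-1)$. Define gates

$$\omega_j=\Big(1-\chi\Big(\sum_{i<j}\gamma_i\Big)\Big)\,\chi(10r_j-2)\,\big(1-\chi(\|p_j\|-2)\big).$$

With a constant $K$ chosen below, let

$$\bar p=\sum_j\omega_jp_j,\qquad \bar y=\sum_j\omega_jy_j,\qquad H=\sum_j\Big[\tfrac12\omega_j\|p_j\|^2+Kh(r_j)+Kh_0(\|p_j\|)\Big].$$

The two networks have loss $f=\nu\phi$ and trainable vector $b=\alpha p$, where

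$$\text{(I)}\quad\phi=H-\langle w,\bar p\rangle-100\,\bar y\,\langle w,x\rangle,\qquad\qquad\text{(II)}\quad\phi=H-\bar y\,\langle\bar p,x\rangle .$$

In (I), $w$ is a trainable $1\times d$ matrix applied to the two tokens $x$ and $\bar p$. In (II), $\bar p$ is the query and $x$ is the key. Write

$$\bar\phi=\mathbb E\phi=\phi_1+K\sum_j\big[h(r_j)+h_0(\|p_j\|)\big],$$

so that $\phi_1$ collects the gated terms.

**Lemma 4.** *At each $p$, at most one gate is nonzero, and the other gates vanish together with all their derivatives. For good secrets and $\|w\|\le1$, the value, gradient and Hessian of $\phi_1$ are bounded by an absolute constant $C_1\ge1$.*

*Proof.* If $\omega_j>0$, then $r_j>0.2$, so $\gamma_j=1$ and all later gates vanish. If $\omega_j=0$, one of its factors vanishes with all derivatives, because $\chi$ is flat wherever it equals 0 or 1.

Now let $\omega_j>0$. Then $\|p_j\|\le3$ and $\sum_{i<j}\gamma_i<1$. Each $\gamma_i$ is nonnegative with Hessian bounded by an absolute constant, so $\|\nabla\gamma_i\|^2\le C\gamma_i$. The $\gamma_i$ depend on different blocks. Hence $\sum_{i<j}\gamma_i$ has bounded gradient and bounded block-diagonal Hessian. The chain and product rules finish the proof. ∎

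Set $K=C_1+1$. For good secrets there is an absolute $C_2\ge1$ such that $\bar\phi$ is $C_2$-smooth and $\bar\phi(0)-\inf\bar\phi\le C_2M$ on $\{\|w\|\le1\}$. Choose

$$\nu=8\epsilon\ \text{ in (I)},\qquad \nu=160^2C_2\epsilon^2/\beta\ \text{ in (II)},\qquad \alpha^2=\frac{C_2\nu}\beta,\qquad M=\Big\lfloor\frac{10^{-4}\Delta}{C_2\nu}\Big\rfloor .$$

Then $\alpha\sqrt M\le1/100$. For small $\epsilon$ we also have $\alpha\le1/(40C_1)$ and $M\ge1$.

Assumption 1 holds by the choice of $\alpha$ and $M$. Assumption 2 holds with $\kappa=0$, because (I) is affine in $w$ and (II) has no trainable matrix.

For Assumption 3, note that $\nu/\alpha\le C\epsilon\sqrt d$ in (I), since $d\ge\beta/\epsilon$, and that $\nu/\alpha=160\epsilon$ in (II). If gate $j$ is the nonzero one, both $\sqrt S$ and the norm of the sample-dependent part of $g$ are at most

$$C\epsilon\sqrt d\,(1+|y_j|)(1+|\langle w,x\rangle|),$$

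with the last factor omitted in (II). This variable has $L^4$ norm at most $C\epsilon\tau\sqrt d$. So Assumption 3 holds for $\tau=\sigma/(C_3\epsilon\sqrt d)$ with $C_3$ absolute. The bound $d\le c\sigma^2/\epsilon^2$ ensures $\tau\ge1$.

#### Stationary points reveal every secret

**Lemma 5.** *For good secrets, any $\theta\in\mathcal B$ with some $r_j\ge0.1$ has $\mathcal G(\theta)\ge4\epsilon$.*

*Proof.* Let $G_j=\nabla_{p_j}\bar\phi$. Omitting $w$ in (II),

$$\frac{\mathcal G}\nu=\max_{\|w'\|^2+\alpha^2\|p'\|^2\le1}\Big[\langle\nabla_w\bar\phi,w-w'\rangle+\sum_j\langle G_j,p_j-p_j'\rangle\Big].$$

We must show that this is at least $1/2$ in (I) and at least $1/(40\alpha)$ in (II). Note that $1/(40\alpha)\ge1$. The choice of $K$ gives

$$\|p_j\|\ge2\ \Rightarrow\ \langle G_j,p_j\rangle\ge\|p_j\|,\qquad\qquad r_j\in[0.1,0.3]\ \Rightarrow\ \|G_j\|\ge1 .\tag{12}$$

*Case 1: $\alpha\|p\|\ge1/2$.* The blocks of norm below 2 have joint norm at most $2\sqrt M\le1/(50\alpha)$. The norms of the other blocks therefore sum to at least $1/(4\alpha)$. Setting those blocks to zero gives $\mathcal G/\nu\ge1/(4\alpha)$ by (12).

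*Case 2: $\alpha\|p\|<1/2$ and some $\|G_j\|\ge0.1$.* Take $w'=0$ and move $p_j$ a distance $1/(2\alpha)$ against $G_j$. This gives $\mathcal G/\nu\ge1/(20\alpha)-C_1\ge1/(40\alpha)$.

*Case 3: all $\|G_j\|<0.1$.* By (12), every block has norm below 2 and no $r_j$ lies in $[0.1,0.3]$. Let $j$ be the first index with $r_j>0.3$. Then $\omega_j\equiv1$ near $p$, and

$$G_j=p_j-t+K\nabla_{p_j}h(r_j)+K\nabla_{p_j}h_0(\|p_j\|),$$

where $t=w$ in (I) and $t=u_j$ in (II). The last two terms have nonnegative inner product with $p_j-u_j$. Hence $0.1>r_j-\|t-u_j\|$, so $\|t-u_j\|>0.2$. This is impossible in (II).

In (I), the vector $-\nabla_w\bar\phi=100u_j+p_j$ has norm in $[97,103]$, and its direction $e$ satisfies $\|e-u_j\|\le0.05$. Thus $\|w-e\|\ge0.15$ and

$$1-\langle w,e\rangle\ge\tfrac12\|w-e\|^2\ge0.011 .$$

Since $\alpha^2\|p\|^2\le4\cdot10^{-4}$, the point $(w',p')=(0.999e,p)$ is feasible. It gives $\mathcal G/\nu\ge97\cdot0.01>1/2$. ∎

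#### Each secret is expensive

We treat three settings together: (I) with $q$-bit tokens, (II) with $q$-bit keys, and (II) with exact gradients. In the last, set $q=1$. In (II), write $w=\bar p$.

Suppose gate $j$ is the nonzero one in a round. By Lemma 4, the observations depend on the batch only through the stored string, the numbers $\langle w,x\rangle$ and the labels $y_j$. With exact gradients, regard the vectors $x$ themselves as the string. If no gate is nonzero, no label affects the observations.

Put $N_0=d\tau^2/(800q)$ and suppose the algorithm draws at most $N\le MN_0/2$ samples. Let $\mathcal E_j$ be the event that both of the following hold:

- some queried or returned point has $r_j<1/2$;
- before the first such point, at most $N_0$ samples were drawn with $\omega_j\ne0$.

**Lemma 6.** *For small $\epsilon$, $\Pr(\mathcal E_j)\le1/40$.*

*Proof.* Condition on the seed and the other secrets, and write $u=u_j$. Form a *decoy* network by replacing $r_j$ with the constant 1. It agrees with the true network near every point with $r_j\ge1/2$, and it depends on $u$ only through $y_j$.

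Run the algorithm on the decoy. Stop it before any round that would bring the number of samples with $\omega_j\ne0$ above $N_0$. The transcript $Y$ determines a list of at most $N+1$ values of $p_j$, including the last proposed or returned one. Couple the two runs through the same samples. On $\mathcal E_j$, this list contains a point within $1/2$ of $u$.

*Fisher information.* Fix $u$ and the past, and consider a round of $B$ samples with $\omega_j\ne0$. Let $x_i$ and $n_i$ be their vectors and the noises in their $j$th labels. The score in $u$ of the full batch is $\tau^{-1}\sum_in_ix_i$. The score of the observations is its conditional expectation. Its second moment is therefore at most $Bd/\tau^2$, which suffices for exact gradients.

With compression, the string $\mathsf c$ has at most $2qdB$ bits. Let $P$ project onto a plane containing $w$ and $u$. Conditioning on the larger collection $(\mathsf c,(Px_i)_i,(n_i)_i)$ can only increase the second moment. The $n_i$ are independent of the $x_i$ and of $\mathsf c$. Hence the second moment is at most

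$$\tau^{-2}\big(2B+\mathbb E\|\mathsf m\|^2\big),\qquad \mathsf m=\mathbb E\big[X^\perp\mid\mathsf c,(Px_i)_i\big],$$

where $X^\perp$ stacks the vectors $x_i-Px_i$.

Given the projections, these vectors are independent and uniform on spheres of radius at most $\sqrt d$ in dimension $d-2$. A uniform vector on a sphere has moment generating function at most that of a Gaussian with the same covariance. So for $d\ge4$, conditionally on the projections, $\mathbb Ee^{\langle t,X^\perp\rangle}\le e^{\|t\|^2}$.

If a value of $\mathsf c$ has conditional probability $\pi$, Jensen's inequality gives $\pi e^{\langle t,\mathsf m\rangle}\le e^{\|t\|^2}$. Taking $t=\mathsf m/2$ yields $\|\mathsf m\|^2\le4\log(1/\pi)$. Averaging over $\mathsf c$,

$$\mathbb E\|\mathsf m\|^2\le8qdB\log2\le6qdB .$$

Since $qd\ge1$, the round contributes at most $8qdB/\tau^2$ in every setting. Rounds with $\omega_j=0$ contribute nothing, and the scores of successive rounds are martingale differences. The likelihood $\mathsf p_u$ of the transcript therefore satisfies

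$$\mathbb E\|\nabla_u\log \mathsf p_u(Y)\|^2\le8qdN_0/\tau^2=d^2/100 .$$

Differentiation under the expectation is valid because $x$ is bounded and the label noise is Gaussian.

*Mutual information.* The Gaussian log-Sobolev inequality [22] states that, for $\Pi=N(0,I/d)$,

$$\mathrm{KL}(\Pi'\|\Pi)\le\frac1{2d}\,\mathbb E_{\Pi'}\Big\|\nabla\log\frac{d\Pi'}{d\Pi}\Big\|^2 .$$

Apply it to the posterior of $u$ and average over $Y$. This gives $I(u;Y)\le d/200$.

*Fano's argument.* For any fixed $p_j$,

$$\Pr(\|u-p_j\|<1/2)\le e^{3d/8}\,\mathbb Ee^{-\frac{3d}2\|u-p_j\|^2}\le e^{3d/8}2^{-d}\le e^{-0.3d}.$$

Now $N$ is polynomially bounded in $1/\epsilon$, while $d\ge\beta/\epsilon$. So for small $\epsilon$, a list independent of $u$ succeeds with probability at most $(N+1)e^{-0.3d}\le e^{-d/4}$. By the data-processing inequality, the actual list succeeds with probability at most

$$\frac{I(u;Y)+\log2}{d/4}\le\frac1{40}$$

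for large $d$. ∎

#### Completing the proofs

Each sample has at most one nonzero gate, and $N\le MN_0/2$. Thus at least $M/2$ indices receive at most $N_0$ samples. If the output has every $r_j<0.1$, then at least $M/2$ of the events $\mathcal E_j$ occur. By Lemma 6 and Markov's inequality, this has probability at most $1/20$.

By Gaussian norm concentration, the secrets fail to be good with probability at most $2Me^{-d/C}$, which is at most $1/20$ for small $\epsilon$. Hence, by Lemma 5, there are fixed good secrets for which $\mathcal G\ge4\epsilon$ with probability at least $0.9$. For these secrets $\mathbb E\mathcal G>\epsilon$. A successful algorithm therefore needs more than

$$\frac{MN_0}2=\Omega\Big(\frac\Delta\nu\cdot\frac{\sigma^2}{q\epsilon^2}\Big)$$

samples. Substituting $\nu$ gives three bounds:

| Setting | Lower bound |
|---|---|
| (I), $q$-bit tokens | $\Omega\big(\Delta\sigma^2/(q\epsilon^3)\big)$ |
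| (II), exact gradients | $\Omega\big(\beta\Delta\sigma^2/\epsilon^4\big)$ |
| (II), $q$-bit keys | $\Omega\big(\beta\Delta\sigma^2/(q\epsilon^4)\big)$ |

The third bound is Theorem 3. The second applies at every input width in Theorem 2: use (II) with key dimension $\lceil\beta/\epsilon\rceil$ and add a matrix with constant input whose output is ignored. If the input width satisfies $d\ge\beta/\epsilon$, the larger of the first two bounds proves Theorem 2. If $d<\beta/\epsilon$, then $\epsilon/q\le\epsilon d<\beta$, and the second bound suffices. Undoing the normalization $R=1$ gives the stated forms. ∎
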